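# How Small Can a Convolution Eigenvalue Be? Noise Limits for Deblurring Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Chang and Ma measure the sharpness of an image by its smallest convolution eigenvalue. Their recovery guarantees divide by this number, of which they show in general only that it is positive. We determine how far this statement can be improved for digital images. Consider nonzero images of any size with integer entries in $[-q,q]$, and a square or round window of width $s\to\infty$, with $\log q=o(s)$. The least possible eigenvalue is $\exp(-\Theta(s^{2/3}\log^{1/3}(q+1)))$. If $q\to\infty$, the constant in the exponent is exactly $(3\pi/2)^{1/3}$ for round windows and at most 1.4% larger for square ones. The same law gives the worst-case noise level at which exact non-blind deblurring fails. We then consider unknown kernels and pairs of images that no filters of width $N$ can make equal. For round windows, $s\ll N\le s^2$ and $\log s\ll\log q\ll s$, not knowing the kernel multiplies the exponent by exactly $2^{1/3}$.

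**Index Terms**—deblurring, convolution eigenvalues, quantized images, lower bounds

## I. Introduction

Suppose that a printed label is photographed out of focus, and we want every pixel of it back. The usual model for the observation $B$ is
$$\|B-I_0\otimes K_0\|_F\le\epsilon,\qquad K_0\in\mathcal S,$$
where $I_0$ is the sharp image, $\otimes$ is 2D convolution, and $\mathcal S$ is the set of nonnegative kernels of sum one on a window of width $s$. How small must $\epsilon$ be?

Liu, Chang and Ma [1] approach deblurring through the singular values of the map $X\mapsto I\otimes X$, which they call the *convolution eigenvalues* of $I$. Their bounds on the kernel error have $\sigma_{min}(I_0)$ in the denominator, and the noise term is further multiplied by $\sigma_{max}(B)/\sigma_{min}(B)$. The only unconditional lower bound they give is their inequality (7), that $\sigma_{min}>0$. For real-valued images, exponential degeneration does occur. The one-row image $(1-z)^{s-1}$ loses a factor $2^{s-1}$ of its norm under the binomial kernel $((1+z)/2)^{s-1}$. Walk, Jung and Pfander [2] study such reverse Young inequalities systematically.

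Stored images, however, have integer pixels. In one dimension, the least eigenvalue over such signals is the minimum distance of the worst intersymbol interference channel. It has been computed for short channels [3], [4] and decreases strictly with the channel length [5], but we know of no asymptotic law for it, in one dimension or two. The closest asymptotic results concern polynomials with coefficients $0,\pm1$. Borwein and Erdélyi [6] proved that a nonzero one reaches $e^{-O(L)}$ on every arc of length $1/L$. For $n\times n$ coefficient arrays and a square of side about $1/L$, the bounds $e^{-O(L^2\log n)}$ [7] and $e^{-O(Ln\log n)}$ [8] are known. The first of these suggests our exponent $2/3$, but both depend on the image size, and neither gives a constant or treats two unknown kernels. For unknown kernels, it is classical that irreducibility of the $z$-transform gives uniqueness without noise [9], [10].

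In this work, we show that rounding to integers replaces exponential degeneration by a stretched exponential, even when the kernel is unknown. The proofs use several classical tools: harmonic measure, as in [6]; the box principle, as in Siegel's lemma; a window of Kaiser–Bessel type [11]; and the fact that a nonzero integer determinant has modulus at least one. Related volume arguments for channels appear in [12], [13]. Our contributions, all for $\log q=o(s)$, are:

⋄ We bound the smallest convolution eigenvalue of every nonzero digital image from below, independently of its size. An example matches the order of the exponent for every $q$. For round windows and $q\to\infty$, it also matches the constant.

⋄ We bound from below the distance between any two blurred versions of two independent digital images (Definition 2.1). This gives stable uniqueness of blind deconvolution among large irreducible images. A second example shows that the distance bound has the best constant for round windows, $N\gg s$ and $\log q\gg\log s$.

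## II. Deconvolution of Digital Images via Their Convolution Spectrum

### A. Preliminaries

An *array* is a finitely supported real function $X=(X_{jk})$ on $\mathbb Z^2$. We identify it with $X(z,w)=\sum X_{jk}z^jw^k$, so that convolution is multiplication, and put $\hat X(\theta)=X(e^{i\theta_1},e^{i\theta_2})$. The *first entry* of $X\ne0$ is the nonzero entry with least $k$ and, among those, least $j$. We write $\mu$ for normalized Lebesgue measure on the circle $\mathbb T$ or on $\mathbb T^2$, and $\log^\pm x=\max(\pm\log x,0)$.

The window $W$ is either *square*, $W=\{0,\dots,s-1\}^2$, or *round*, consisting of the points of this square within distance $(s-1)/2$ of its center $c$. Kernels in $\mathcal S$ are supported in $W$, so they satisfy $\|K\|_F\ge1/s$. As in [1], where the window is rectangular,
$$\sigma_{min}(I)=\min\{\|I\otimes X\|_F:\ \|X\|_F=1,\ \operatorname{supp}X\subset W\}.$$

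Let $\mathcal D_q$ be the set of nonzero integer arrays with entries in $[-q,q]$. It contains the differences of distinct pictures with gray levels $0,\dots,q$. Its members can also be read as patterns on a uniform gray background.

All our bounds are expressed through
$$\tau_W(x)=(C_Ws^2x)^{1/3},\qquad C_\circ=\frac{3\pi}2\approx4.712,\qquad C_\square=\frac{27(\pi-2)}{2\pi}\approx4.906,$$
where $\circ$ and $\square$ denote the two window shapes, and through
$$\Lambda(q)=\min_{0<b\le1/2}\frac{\log(2q/b)}{1-b}.$$
We have $\log(4q)\le\Lambda(q)\le2\log(4q)$. Taking $b=1/\log q$ shows that $\Lambda(q)\sim\log q$ as $q\to\infty$.

**Standing convention.** Throughout, $s\to\infty$ and $q=q(s)\ge1$ satisfies $\log q=o(s)$. In particular, $q$ may be fixed. It is an integer except in Theorem 2.1 and its proof. Terms $o(1)$ are uniform over images and kernels. All proofs are in Section V.

### B. A Floor for the Convolution Eigenvalues

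*1) Derivation:* We first explain informally where the exponent comes from. If $\|I\otimes X\|_F\approx e^{-t}$, then $\hat I$ must have a hole wherever $e^t\hat X$ has a peak. Since $X$ has width $s$, a peak of $\log|e^t\hat X|$ of height $t$ has width at least about $t/s$, and hence volume at least about $t^3/s^2$. Jensen's formula suggests that the volume of a hole of $\log|\hat I|$ is at most about $\log q$. Together these give $t^3\lesssim s^2\log q$.

Two points need work. The first is to find the peak of least volume, which for round windows is half of an ellipsoid. The second is that Jensen's formula by itself involves the image size, so the hole must be estimated locally.

*2) Analysis:* Integrality is needed at only one pixel.

**Theorem 2.1 (Floor).** *Let $F$ be an array of any size whose entries have modulus at most $q$ and whose first entry has modulus at least $1$. For example, $F$ may be any member of $\mathcal D_q$. Then*
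$$\sigma_{min}(F)\ge\exp\big(-(1+o(1))\,\tau_W(\Lambda(q))\big).$$

In [1], the image is first convolved with a feature filter $\mathcal L$. Scale a fixed nonzero array $\mathcal L$ so that its first entry is $1$. First entries multiply under convolution, so the theorem applies to $\mathcal L\otimes I$ with $q\|\mathcal L\|_1$ in place of $q$.

### C. Blind Deconvolution

When the kernel is unknown, some pairs of images cannot be told apart even without noise. Two blurred copies of one picture are an example. The following definition excludes such pairs.

**Definition 2.1.** Arrays $I,I'$ are *$N$-independent* if the only arrays $X,X'$ supported in $\{0,\dots,N-1\}^2$ with $I\otimes X=I'\otimes X'$ are $X=X'=0$.

This condition is purely algebraic. For digital images it implies a quantitative separation.

**Theorem 2.2 (Blind separation).** *Let $2s\le N\le s^2$ and*
$$\Gamma=2\Big(\frac N{N-s}\Big)^2\log(3qN^2).$$
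*If $I,I'\in\mathcal D_q$ are $N$-independent, then for all $K,K'\in\mathcal S$,*
$$\|I\otimes K-I'\otimes K'\|_F\ge\exp\big(-(1+o(1))\,\tau_W(\Gamma)\big).$$

Let $\mathcal P$ consist of the members of $\mathcal D_q$ that are irreducible elements of $\mathbb Z[z,w]$ and have degree at least $N$ in one of the variables.

**Corollary 2.1 (Stable uniqueness).** *Let $N,\Gamma$ be as above, fix $\gamma>0$, and let $\epsilon\le\exp(-(1+\gamma)\tau_W(\Gamma))$. Suppose that $(I_0,K_0)$ and $(I,K)$ belong to $\mathcal P\times\mathcal S$, and that $I_0\otimes K_0$ and $I\otimes K$ both lie within Frobenius distance $\epsilon$ of $B$. Then, for large $s$,*
$$I=I_0,\qquad\|K-K_0\|_F\le\epsilon\exp\big((1+o(1))\,\tau_W(\Lambda(q))\big)=o(1).$$

This is a digital counterpart of Corollary 2.1 and Theorem 2.2 of [1]. The error bounds there contain a multiple of $\sigma_{max}(B)/\sigma_{min}(I_0)$ that remains when $\epsilon=0$. Here no sharpness is assumed, the image is determined exactly, and the kernel error is proportional to the noise.

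## III. Extremal Examples

### A. Results

The first example shows that the floor is nearly reached, and by a nonnegative kernel.

**Theorem 3.1 (Known kernel).** *Let $n/s\to\infty$ and $n\le s^2$. There are two distinct $n\times n$ pictures with gray levels $0,\dots,q$, and a kernel $K\in\mathcal S$ supported in the round window, such that the difference $I\in\mathcal D_q$ of the pictures satisfies*
$$\|I\otimes K\|_F\le\exp\big(-(1-o(1))\,\tau_\circ(\log(q+1))\big).$$
*The same bound holds for $\sigma_{min}(I)$, with either window.*

For fixed $q$ and either window, Theorems 2.1 and 3.1 confine the limit points of $-s^{-2/3}\log\inf_{\mathcal D_q}\sigma_{min}$ to the following ranges.

| Differences of | $q$ | At least | At most |
|---|---|---|---|
| 1-bit pictures | 1 | 1.48 | 2.36 |
| 8-bit pictures | 255 | 2.96 | 3.60 |
| 16-bit pictures | 65535 | 3.73 | 4.24 |

A fixed feature filter increases $\|I\otimes K\|_F$ by at most the factor $\|\mathcal L\|_1$. Thus edge features do not change the worst-case order. Also, an $s^2\times s^2$ member of $\mathcal D_q$ has $1\le\sigma_{max}\le qs^4$. So the same two theorems bound the largest convolution condition number of such images from above and below.

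The second example shows that the factor $2$ in $\Gamma$ is necessary.

**Theorem 3.2 (Unknown kernel).** *Let $q\ge7$, and let $N\ge1$ be arbitrary. There are $N$-independent $I,I'\in\mathcal D_q$ and kernels $K,K'\in\mathcal S$ supported in the round window such that*
$$\|I\otimes K-I'\otimes K'\|_F\le\exp\big(-(1-o(1))\,\tau_\circ(2\log(\lfloor q/7\rfloor+1))\big).$$

To summarize, let $\lambda=\inf_{\mathcal D_q}\sigma_{min}$ and
$$\Delta_{\rm known}=\inf_{I\ne I',\,K}\|(I-I')\otimes K\|_F,\qquad\Delta_{\rm blind}=\inf_{I,I',K,K'}\|I\otimes K-I'\otimes K'\|_F.$$
Here images range over $\mathcal D_q$ and kernels over $\mathcal S$, and the second infimum is restricted to $N$-independent pairs. Half of each distance is a noise threshold. Below it, no observation fits both images of an admissible pair. Above it, the midpoint of some pair of blurred images fits both.

**Corollary 3.1.**

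*(a) For either window, $\log(1/\lambda)$ and $\log(1/\Delta_{\rm known})$ are $\Theta(s^{2/3}\log^{1/3}(q+1))$.*

*(b) For the round window and $q\to\infty$,*
$$\log(1/\lambda)\sim\log(1/\Delta_{\rm known})\sim\big(\tfrac{3\pi}2s^2\log q\big)^{1/3}.$$

*(c) For the round window, if $\log q/\log s\to\infty$, $N/s\to\infty$ and $N\le s^2$, then*
$$\log(1/\Delta_{\rm blind})\sim(3\pi s^2\log q)^{1/3}.$$

*For the square window, (b) and (c) hold up to a factor between $1-o(1)$ and $1.014$.*

### B. Diagnosis

These are worst-case, asymptotic statements. As in [1], the noise is measured by its total Frobenius norm. Corollary 2.1 asserts uniqueness and does not provide an efficient algorithm.

The images in Theorem 3.2 are independent, but we have not shown them to be irreducible. The optimality claim therefore concerns Theorem 2.2, and not the constant in Corollary 2.1. Finally, the image with a small eigenvalue in Theorem 3.1 has entries of both signs. We do not know whether a nonnegative image on a black background can do as badly.

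## IV. Conclusions and Discussions

For digital images with $\log q=o(s)$, the inequality $\sigma_{min}>0$ of [1] can be improved to a stretched exponential with exponent $2/3$, and no further. With a known kernel and a fixed number of gray levels, exact deblurring in the worst case requires a noise level of $2^{-\Theta(s^{2/3})}$. Under the assumptions of Corollary 3.1(c), an unknown kernel raises the number of bits of accuracy by only 26%, although the kernel has on the order of $s^2$ real parameters.

Three gaps remain. We do not know the exact constant for fixed $q$, or for the square window. And for fixed $q\ge7$, the exponents in Theorems 2.2 and 3.2 differ by a factor of order $(\log s)^{1/3}$.

## V. Proofs

### A. Proof of Theorem 2.1

We begin with the volume of a peak.

**Lemma 5.1.** *Let $X$ be supported in $W$, with $\max|\hat X|=|\hat X(\theta^0)|=e^t$, where $t>0$ and $R=2t/s\to0$. Let $A$ be the arc $|\theta_1-\theta_1^0|\le\sqrt R$. Then*
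$$\int_{A\times\mathbb T}\log^+|\hat X|\,d\mu\ge(1-o(1))\frac{t^3}{C_Ws^2}.$$

*Proof.* For $x\in\mathbb C^2$, put
$$U(x)=t^{-1}\log^+\big|e^{-iRc\cdot x}\hat X(\theta^0+Rx)\big|.$$
On $\mathbb R^2$ we have $0\le U\le1=U(0)$. Let $x\in\mathbb R^2$. Let $e$ be any real unit vector if $W$ is round, and a coordinate vector if $W$ is square. Along the complex line $x+\zeta e$, the function inside the modulus is an exponential sum with frequencies in $[-t,t]$. Hence $\zeta\mapsto U(x+\zeta e)$ is continuous, subharmonic, and at most $|\operatorname{Im}\zeta|$ plus a constant.

For $\rho>0$, remove the real rays $|y|\ge\rho$ from the $\zeta$-plane. The function $\operatorname{Re}\sqrt{\rho^2-\zeta^2}$ is positive and harmonic on the remaining domain, and vanishes on the rays. It is at least $|\operatorname{Im}\zeta|$, because
$$2\big(\operatorname{Re}\sqrt{\rho^2-\zeta^2}\big)^2=|\rho^2-\zeta^2|+\rho^2-\operatorname{Re}\zeta^2\ge|\zeta|^2-\operatorname{Re}\zeta^2=2(\operatorname{Im}\zeta)^2.$$
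So $U(x+\zeta e)-\operatorname{Re}\sqrt{\rho^2-\zeta^2}$ is subharmonic and bounded above on this domain. Its value at $0$ is at most its boundary average with respect to harmonic measure. The conformal map $v\mapsto2\rho v/(1+v^2)$ from the unit disc shows that this measure is the law of $\rho/\cos\phi$, with $\phi$ uniform. Thus
$$U(x)\le\rho+\int_{|y|>\rho}U(x+ye)\,\frac{\rho\,dy}{\pi|y|\sqrt{y^2-\rho^2}}.\tag{1}$$

We now average (1) to obtain a probability measure $\nu$ on $\mathbb R^2$, depending only on the window shape, such that
$$U(0)\le\frac23+\int U\,d\nu,\qquad\frac{d\nu}{dx}\le\frac{C_W}{3\pi^2}.\tag{2}$$

*Round window.* Take $x=0$ and average over $\rho\in(0,1)$ with density $2\rho$. The mean of $\rho$ is $2/3$, and the density of $y$ is at most
$$\frac2{\pi|y|}\int_0^{|y|}\frac{\rho^2\,d\rho}{\sqrt{y^2-\rho^2}}=\frac{|y|}2.$$
Averaging the angle of $e$ over $[0,\pi)$ divides this density by $\pi|y|$. The planar density is therefore at most $1/(2\pi)=C_\circ/(3\pi^2)$.

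*Square window.* Averaging (1) uniformly over $\rho\in(0,a)$ gives
$$U(x)\le\frac a2+\int U(x+ye)\,p_a(y)\,dy,\qquad p_a(y)=\frac{1-\sqrt{(1-a^2/y^2)_+}}{\pi a}.\tag{3}$$
Here $p_a$ is a probability density with $0<p_a\le1/(\pi a)$. Since $\int_1^\infty(1-\sqrt{1-y^{-2}})\,dy=\pi/2-1$ and
$$(1-\sqrt{1-y^{-2}})^2=2(1-\sqrt{1-y^{-2}})-y^{-2},$$
we have $\int p_a^2=\kappa/a$, where $\kappa=(2\pi-4)/\pi^2$.

Apply (3) horizontally at the origin with $a=2/3$. Then apply it vertically at each point $(y,0)$ with $a=\alpha p_{2/3}(y)$, where $\alpha=4/(9\kappa)$. The additive terms total
$$\frac13+\frac\alpha2\int p_{2/3}^2=\frac23.$$
The planar density is at most $1/(\pi\alpha)=C_\square/(3\pi^2)$. This proves (2).

By (2), $\int U\,d\nu\ge1/3$. The box $Q=[-R^{-1/2},R^{-1/2}]^2$ has $\nu$-measure $1-o(1)$, and $0\le U\le1$. Hence $\int_QU\,dx\ge(1-o(1))\pi^2/C_W$. The integral of $\log^+|\hat X|\,d\mu$ over $\theta^0+RQ\subset A\times\mathbb T$ equals $\frac{tR^2}{4\pi^2}\int_QU\,dx$, which gives the lemma. ∎

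Next we bound the volume of a short hole in one variable.

**Lemma 5.2.** *Let $P(z)=\sum_{j\ge0}a_jz^j$ be a polynomial with $|a_0|\ge1$, $|a_j|\le q$, and $|P|\le H$ on the unit circle. If $A$ is an arc of half-length $\ell\to0$, then*
$$D:=\int_A\log^-|P|\,d\mu\le(1+o(1))\Lambda(q)+O(\sqrt\ell\log H).$$

*Proof.* Allow complex coefficients, and rotate so that $A$ is centered at $1$. Let $v$ be the Poisson integral of $\mathbf 1_A\log^-|P|$, and put $g=\log|P|+v$. Then $g$ is subharmonic in the unit disc and $g(0)\ge D$. Also, $g$ is at most the Poisson integral of $\log^+|P|$, so $g\le\log H$.

Let $b$ attain the minimum defining $\Lambda(q)$. The set
$$\Omega=\{z:1-|z|^2>b|1-z|^2\}$$
is the disc with center $b/(1+b)$ and radius $1/(1+b)$. Its harmonic measure $\omega$ at $0$ has density at most $(1+b)/(1-b)\le3$ with respect to normalized arc length. Moreover, $\int\log|1-z|\,d\omega=0$.

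On $\partial\Omega\setminus\{1\}$,
$$|P(z)|\le\frac q{1-|z|}\le\frac{2q}{b|1-z|^2},$$
and the right side is at least $1$. If also $|z-1|\ge\sqrt\ell$, then $|z-\zeta|\ge(1-\sqrt\ell)|z-1|$ for $\zeta\in A$. The formula for the Poisson kernel then gives $v(z)\le bD/(1-\sqrt\ell)^2$.

The rest of $\partial\Omega$ has $\omega$-measure $O(\sqrt\ell)$, and there we use $g\le\log H$. Since $g$ is bounded above, $g(0)\le\int g\,d\omega$, and so
$$D\le\log(2q/b)+\frac{bD}{(1-\sqrt\ell)^2}+O(\sqrt\ell\log H).$$
As $D$ is finite and $b\le1/2$, we can solve for $D$ to obtain the claim. ∎

*Proof of Theorem 2.1.* Fix $\gamma>0$. Put $\Lambda=\Lambda(q)$, $t=(1+\gamma)\tau_W(\Lambda)$ and $R=2t/s$. Then $R=O((\Lambda/s)^{1/3})\to0$.

Translate $F$ so that its first entry is at the origin. Let $X$ be supported in $W$ with $\|X\|_F=1$, and put $Y=F\otimes X$. All three arrays vanish for $k<0$.

*Step 1: damping the rows.* Let $r=e^{-1/s}$, so that $1/(1-r)\le2s$. A subscript $r$ will mean that the entry at $(j,k)$ is multiplied by $r^k$. Then $\hat Y_r=\hat F_r\hat X_r$ and $\max|\hat X_r|\ge\|X_r\|_F\ge e^{-1}$. Define $\delta$ by $\max|\hat X_r|=\delta e^t$, so that $\delta\ge e^{-t-1}$.

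Since $\gamma$ is arbitrary and $\log s=o(t)$, it suffices to rule out, for large $s$, the inequality
$$\|Y\|_F\le\delta/(4s^{3/2}).\tag{4}$$
Assume that it holds.

*Step 2: localizing the columns.* Let $\psi$ be the triangular probability density on $[-s^{-2},s^{-2}]$, whose maximum is $s^2$. The numbers $\chi_j=\int\psi(\phi)e^{ij\phi}d\phi$ satisfy $0\le\chi_j\le\chi_0=1$ and $\sum_j\chi_j=2\pi s^2$. Put $G_{jk}=\chi_jr^kF_{jk}$. Then
$$\sum|G_{jk}|\le H:=13qs^3,\qquad\hat G(\theta)=\int\hat F_r(\theta_1+\phi,\theta_2)\,\psi(\phi)\,d\phi.$$
By Parseval's identity in $\theta_1$ and the Cauchy–Schwarz inequality in $k$,
$$\int|\hat Y_r(\theta_1+\phi,\theta_2)|^2\psi(\phi)\,d\phi\le\frac{2\pi s^2}{1-r^2}\|Y\|_F^2\le\delta^2.\tag{5}$$
Let
$$u=\log^+(|\hat X_r|/\delta),\qquad u_*(\theta)=\min_{|\phi|\le s^{-2}}u(\theta_1+\phi,\theta_2).$$
Where $u_*(\theta)>0$, substituting $\hat F_r=\hat Y_r/\hat X_r$ and using (5) gives $|\hat G(\theta)|\le e^{-u_*(\theta)}$. Hence $\log^-|\hat G|\ge u_*$ everywhere.

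*Step 3: the hole is large.* For fixed $\theta_2$, the function $|\hat X_r|^2$ is a trigonometric polynomial in $\theta_1$ of degree less than $s$. For $0<h<t$, the set $\{\theta_1:u>h\}$ is therefore the whole circle or a union of at most $s$ arcs. Passing from $u$ to $u_*$ removes length at most $2/s$ from this set. Integrating over $h$ and $\theta_2$ gives $\int(u-u_*)\,d\mu\le t/(\pi s)=o(1)$.

Lemma 5.1, applied to $X_r/\delta$, now provides an arc $A$ of half-length $\ell=\sqrt R$ with
$$\int_{A\times\mathbb T}\log^-|\hat G|\,d\mu\ge(1-o(1))(1+\gamma)^3\Lambda.\tag{6}$$

*Step 4: the hole is small.* By the choice of the origin, $P(z)=G(z,0)$ is a polynomial satisfying the assumptions of Lemma 5.2. Jensen's inequality in $w$ gives $\int\log|\hat G|\,d\mu(\theta_2)\ge\log|P(e^{i\theta_1})|$, and therefore
$$\int\log^-|\hat G|\,d\mu(\theta_2)\le\log^-|P(e^{i\theta_1})|+\log H.$$
By Lemma 5.2, the left side of (6) is at most $(1+o(1))\Lambda+O(R^{1/4}\log H)$. The last term is $o(\Lambda)$. Indeed, $\log q\le\Lambda$, $R\to0$, and $R^{1/4}\log s=O(\Lambda s^{-1/12}\log s)$. This contradicts (6) for large $s$. ∎

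### B. Proof of Theorem 2.2

Fix $\gamma>0$, and put $t=(1+\gamma)\tau_W(\Gamma)=o(s)$, $\delta=e^{-t}$ and $M=N-s$. Let $Y=I\otimes K-I'\otimes K'$. It suffices to rule out $\|Y\|_F\le\delta/M$ for large $s$, so assume this inequality.

The map $(X,X')\mapsto I\otimes X-I'\otimes X'$ on pairs of $N\times N$ arrays is injective. Its matrix has $2N^2$ columns and integer entries of modulus at most $q$. Choose $2N^2$ linearly independent rows, forming a square matrix $V$. Then $|\det V|\ge1$, and every singular value of $V$ is at most $2qN^2$.

Let $\sigma_1\ge\dots\ge\sigma_{M^2}>0$ be the convolution eigenvalues of the *kernel* $K$ on an $M\times M$ window, with orthonormal eigenvectors $e_i$. For $g$ in the span of $e_1,\dots,e_i$, the pair $v=(K\otimes g,K'\otimes g)$ lies in the domain of $V$ and satisfies
$$\|v\|\ge\sigma_i\|g\|_F,\qquad\|Vv\|\le\|Y\otimes g\|_F\le\|Y\|_F\|g\|_1\le\delta\|g\|_F.$$
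These pairs form a space of dimension $i$. By the Courant–Fischer theorem, the $i$th smallest singular value of $V$ is at most $\delta/\sigma_i$. Multiplying all the singular values gives
$$\sum_i\log^+(\sigma_i/\delta)\le2N^2\log(2qN^2).\tag{7}$$

Each $|\hat e_i|^2d\mu$ is a probability measure. By concavity of the logarithm,
$$\log\Big(1+\frac{\sigma_i^2}{\delta^2}\Big)=\log\int\Big(1+\frac{|\hat K|^2}{\delta^2}\Big)|\hat e_i|^2d\mu\ge2\int\log^+\frac{|\hat K|}\delta\,|\hat e_i|^2d\mu.$$
Since the $e_i$ form an orthonormal basis, $\sum_i|\hat e_i(\theta)|^2=M^2$. This is the identity behind Lemma 5.1 of [1]. Sum over $i$, and use $\log(1+x^2)\le2\log^+x+\log2$ together with (7):
$$\int\log^+(|\hat K|/\delta)\,d\mu\le\frac{2N^2}{M^2}\log(2qN^2)+\frac{\log2}2\le\Gamma.$$
But $\max|\hat K|=1$, so our Lemma 5.1 bounds the left side below by $(1-o(1))(1+\gamma)^3\Gamma$. This is a contradiction for large $s$. ∎

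### C. Proof of Corollary 2.1

We have $\|I_0\otimes K_0-I\otimes K\|_F\le2\epsilon$ and $\Lambda(q)\le\Gamma$.

Suppose first that $I\ne\pm I_0$. If the pair were not $N$-independent, the integer linear system $I_0X=IX'$ would have a nonzero integer solution, necessarily with $X'\ne0$. The polynomial $I_0$ is prime in $\mathbb Z[z,w]$ and does not divide $I$, so it would divide $X'$. This is impossible, because $X'$ has degree less than $N$ in each variable. The pair is therefore independent, and Theorem 2.2 contradicts the bound on $\epsilon$.

If $I=-I_0$, then $2\epsilon\ge\sigma_{min}(I_0)\|K_0+K\|_F\ge2\sigma_{min}(I_0)/s$, which contradicts Theorem 2.1.

Hence $I=I_0$ and $\|K-K_0\|_F\le2\epsilon/\sigma_{min}(I_0)$. Theorem 2.1 gives the stated bound. ∎

### D. Proof of Theorem 3.1

We prove a version for arbitrary alphabets, which is also needed for Theorem 3.2.

**Lemma 5.3.** *Let $\mathcal A\subset[0,q]$ with $2\le|\mathcal A|\le(q+1)^2$, and let $n/s\to\infty$ and $n\le s^2$. There exist a nonzero difference $Z$ of two arrays in $\mathcal A^{n\times n}$ and a nonnegative kernel $K$ of sum one such that both $K$ and $zK$ are supported in the round window, and*
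$$\|Z\otimes K\|_F\le\exp\big(-(1-o(1))\,\tau_\circ(\log|\mathcal A|)\big).$$

*Proof.* Fix $\gamma\in(0,1)$, and put
$$t=(1-\gamma)\tau_\circ(\log|\mathcal A|),\qquad\rho=s/2-3,\qquad u(\xi)=\sqrt{(t^2-\rho^2|\xi|^2)_+}.$$
Then $t\to\infty$ and $t/\rho\to0$.

*The kernel.* Let $(\omega',\omega_3)\in\mathbb R^2\times\mathbb R$ be uniform on the unit sphere, and let $T(x)=(1-|x_1|)_+(1-|x_2|)_+$. For $m\in\mathbb Z^2$, define
$$K_m=\frac t{\sinh t}\,\mathbb E\big[e^{t\omega_3}\,T(m-c-\rho\omega')\big].$$
This kernel is nonnegative. It sums to one, because the integer translates of $T$ sum to one and $\mathbb Ee^{t\omega_3}=\sinh t/t$. The support conditions follow from $\rho+\sqrt2+1<(s-1)/2$.

The Fourier transform $\widetilde T$ of $T$ on $\mathbb R^2$ is nonnegative, and Poisson summation gives
$$\sum_mT(m-x)e^{im\cdot\theta}=\sum_{\xi\in\theta+2\pi\mathbb Z^2}\widetilde T(\xi)e^{ix\cdot\xi}.$$
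Setting $x=0$ shows that the weights $\widetilde T(\xi)$ in this sum add up to one. Also,
$$\mathbb Ee^{t\omega_3+i\rho\xi\cdot\omega'}=\frac{\sinh v}v,\qquad v^2=t^2-\rho^2|\xi|^2,$$
and this has modulus at most $e^{u(\xi)}$. For $\theta\in[-\pi,\pi]^2$, every $\xi\in\theta+2\pi\mathbb Z^2$ satisfies $|\xi|\ge|\theta|$. Hence
$$|\hat K(\theta)|\le\frac t{\sinh t}\,e^{u(\theta)}.\tag{8}$$

*The image.* Put $L=n+s$, and consider the grid $(2\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2$. Let $\Theta$ be the set of grid points with $|\theta|<t/\rho$.

For $J\in\mathcal A^{n\times n}$, the values of $\hat J$ on $\Theta$ are described by $|\Theta|$ real coordinates: one for $\theta=0$, and a real and an imaginary part for each pair $\pm\theta$. Each coordinate lies in $[-qn^2,qn^2]$. Divide its range into $\lceil e^{u(\theta)}\rceil$ equal intervals. The logarithm of the number of resulting cells is at most
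$$\sum_{\theta\in\Theta}\big(u(\theta)+\log2\big)=(1+o(1))\frac{L^2}{4\pi^2}\cdot\frac{2\pi t^3}{3\rho^2}=(1+o(1))(1-\gamma)^3n^2\log|\mathcal A|.$$
The first equality is a Riemann sum for half an ellipsoid, valid because $Lt/\rho\to\infty$. The terms $\log2$ contribute a fraction $O(1/t)$ of the total.

For large $s$ there are thus fewer cells than arrays, and two distinct arrays share a cell. Their difference $Z$ satisfies $|\hat Z(\theta)|\le3qn^2e^{-u(\theta)}$ on $\Theta$. The same bound holds trivially on the rest of the grid, where $u=0$. Since $Z\otimes K$ fits in an $L\times L$ box, the discrete Parseval identity and (8) give
$$\|Z\otimes K\|_F\le3qn^2\,t/\sinh t.$$
Finally, $\log(qn^2)=o(t)$ and $\gamma$ is arbitrary. ∎

Theorem 3.1 follows by taking $\mathcal A=\{0,\dots,q\}$ and $I=Z$. The statement about $\sigma_{min}$ uses $\|K\|_F\ge1/s$. ∎

### E. Proof of Theorem 3.2

The idea is that an irrational ratio between the two kernels lets two images act as one image over a larger alphabet.

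Let $p=\lfloor q/7\rfloor$ and $n=s^2$. Apply Lemma 5.3 to
$$\mathcal A=\{a+\sqrt2\,b:\ a,b\in\{0,\dots,p\}\},\qquad|\mathcal A|=(p+1)^2.$$
We obtain $K$ and $Z=D+\sqrt2D'\ne0$. Here $D,D'$ are integer polynomials of degree less than $n$ in each variable, with coefficients in $[-p,p]$. Put $h=n+N$ and
$$E=D+2z^hD',\qquad E'=D'+z^hD,$$
$$I=(1-z)E+(2-z)E',\qquad I'=E',\qquad K'=\big((2-\sqrt2)+(\sqrt2-1)z\big)K.$$
The entries of $I$ and $I'$ are integers of modulus at most $7p\le q$. The kernel $K'$ is a convex combination of $K$ and $zK$, so it lies in $\mathcal S$ and is supported in the round window. Expanding gives
$$IK-I'K'=(1-z)(E+\sqrt2E')K=(1-z)(1+\sqrt2z^h)ZK.$$
Thus $\|I\otimes K-I'\otimes K'\|_F\le5\|Z\otimes K\|_F$, which is the required bound.

It remains to prove independence, which also implies $I,I'\ne0$. Suppose that $IX=I'X'$, where $X,X'$ have degree less than $N$ in each variable. Then $EU=E'V$, where $U=(1-z)X$ and $V=X'-(2-z)X$ have degree at most $N$ in $z$. Separating the powers of $z$ below $h$ from the others gives
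$$DU=D'V,\qquad2D'U=DV.$$
Hence $(D^2-2D'^2)U=0$. Both $D+\sqrt2D'$ and $D-\sqrt2D'$ are nonzero, since $\sqrt2$ is irrational and $(D,D')\ne(0,0)$. So $U=0$, and $X=0$. As $I'=E'\ne0$, also $X'=0$. ∎

### F. Proof of Corollary 3.1

Theorems 2.1 and 3.1 bound $\lambda$ from both sides. For the lower bound on $\Delta_{\rm known}$, apply Theorem 2.1 to $I-I'\in\mathcal D_{2q}$ and use $\|K\|_F\ge1/s$. For the upper bound, use the pair $I,-I$ from Theorem 3.1.

The quantities $\Lambda(q)$, $\Lambda(2q)$ and $\log(q+1)$ are within constant factors of each other, and all are asymptotic to $\log q$ when $q\to\infty$. This proves (a) and (b).

Under the assumptions of (c), both $\Gamma$ and $2\log(\lfloor q/7\rfloor+1)$ are asymptotic to $2\log q$. So (c) follows from Theorems 2.2 and 3.2.

The round window lies inside the square one, and $(C_\square/C_\circ)^{1/3}<1.014$. This gives the last statement. ∎
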